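\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dist}{dist}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newcommand{\cG}{\mathcal G}
\newcommand{\cV}{\mathcal V}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}

\title{Min-max optimization over reversible slowly time-varying graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In decentralized min-max optimization, changing two edges per round can raise the dependence of the communication complexity on the network condition number from $\sqrt\chi$ to $\chi$. The known example runs through a cycle of graphs in a fixed direction. We ask whether the slowdown survives when the graphs form a reversible Markov chain, so that the network has no direction of time. For small diameters it does not. If the diameter and the number of changes per round are bounded, as in the known example, then the network factor is polylogarithmic in the number of nodes, whatever the mixing time. In general it does. We construct a reversible chain of graphs of degree at most five that changes at most one edge per round and forces $\chi^{1-o(1)}\frac L\mu\log\frac1\eps$ rounds. This matches the upper bound for arbitrary time-varying networks up to the factor $\chi^{o(1)}$.
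\end{abstract}

\section{Introduction}

We consider the saddle point problem
\begin{equation}\label{eq:prob}
\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ f(x,y):=\frac1M\sum_{m=1}^M f_m(x,y),
\end{equation}
where the convex-concave function $f_m$ is known only to node $m$ of a network. The nodes talk to their neighbors in synchronous rounds, and the graph may change between rounds. For $L$-smooth, $\mu$-strongly-convex-strongly-concave functions, bounds on the number of rounds have the form $D\cdot\frac L\mu\log\frac1\eps$. We call $D$ the \emph{network factor}. It is usually expressed through the condition number $\chi$ of the graphs.

The optimal factor is $\sqrt\chi$ for static graphs and $\chi$ for arbitrary time-varying graphs. See \cite{scaman,kovalev21} for minimization and \cite{bez20,bez21,kovalev22} for saddle point problems. Metelev et al.\ \cite{metelev23} limited the number of edge changes per round and proved that $12(p-1)$ changes force the factor $\chi^{p/(p+1)}$. With weighted Laplacians, two changes already force the factor $\chi$ \cite{metelev24}. Nguyen, Rogozin, Metelev and Gasnikov \cite{nguyen} extended this lower bound to problem \eqref{eq:prob}. Acceleration is possible under other restrictions: a common connected subgraph \cite{metelev23,nguyen}, or changes that are rare or small in operator norm \cite{wave}.

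The papers \cite{metelev24,nguyen} also treat graphs that follow a Markov chain. They obtain the factor $\tau(\sqrt\chi+\rho^2/\lambda^2)$ up to logarithms, where $\tau$ is the mixing time, $\chi$ and $\lambda$ are the condition number and the spectral gap of the mean gossip matrix, and $\rho$ bounds the deviations from this matrix. This guarantee deteriorates as the network changes more slowly, since $\tau$ grows. Bounds on information spreading in Markovian graphs likewise rely on mixing or on expansion \cite{clementi1,clementi2}.

The Markov property alone cannot help, because the hard sequence of \cite{metelev24,nguyen} is itself a deterministic Markov process. It consists of two stars joined through a relay. In each round the relay is absorbed by one star and replaced by a leaf of the other, and this continues in the same direction for order $M$ rounds. A single step back lets information through. In contrast, common models of random networks, such as independently failing and recovering links or Metropolis rewiring, satisfy detailed balance. So we ask: \emph{can a slowly changing network destroy acceleration if it is reversible?} We know of no earlier work on this question. Table~\ref{tab} gives the answer.

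\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
 & bounded diameter & any diameter\\ \hline
\rule{0pt}{12pt}arbitrary sequence & $\Theta(\chi)$ \ \cite{nguyen,kovalev22} & $\Theta(\chi)$ \ \cite{nguyen,kovalev22}\\ \hline
\rule{0pt}{12pt}reversible Markov chain & $(\log M)^{O(1)}$ \ (Theorem~\ref{th:up}) & $\chi^{1-o(1)}$ \ (Theorem~\ref{th:low})\\ \hline
\end{tabular}
\caption{Worst-case network factor with at most two edge changes per round. The hard example in the first row has diameter $4$ and $\chi=\Theta(M)$.}\label{tab}
\end{table}

Thus no reversible variant of the known example is hard, but a reversible network with many time scales is. The upper bound compares the past of the chain with its mirror image in the future, in the spirit of reflection positivity \cite{fils}. The lower bound freezes parts of the network without breaking detailed balance, as in kinetically constrained models \cite{fa}. Its objective functions are a variant of the chain functions of \cite{zhang,bez20}.

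Section~\ref{sec:not} describes the model. Section~\ref{sec:up} treats networks of small diameter, and Section~\ref{sec:low} constructs the hard reversible network.

\section{Notation and Assumptions}\label{sec:not}

\noindent\textbf{Smoothness and strong convexity.}
The sets $\mathcal X,\mathcal Y$ are closed and convex. Write $\cZ=\mathcal X\times\mathcal Y$, $z=(x,y)$, $F_m=(\nabla_xf_m,-\nabla_yf_m)$ and $F=\frac1M\sum_mF_m$.

\begin{assumption}\label{as:f}
For all $m$ and all $z,z'\in\cZ$,
\[
\|F_m(z)-F_m(z')\|\le L\|z-z'\|,\qquad \langle F_m(z)-F_m(z'),z-z'\rangle\ge\mu\|z-z'\|^2 .
\]
\end{assumption}

Let $z^*$ be the solution and $z^0$ the starting point. We call $z$ an $\eps$-solution if $\|z-z^*\|^2\le\eps\|z^0-z^*\|^2$.

\medskip\noindent\textbf{Decentralized communication.}
Round $t$ uses a connected undirected graph $\cG^t$ on $\cV=\{1,\dots,M\}$, $M\ge2$. A \emph{temporal path} either waits or follows one edge of $\cG^t$ in each round $t$. By waiting instead of making loops, it can be made simple. For $S\subseteq\cV$, let $\Phi_{t,t'}(S)$ be the set of nodes reachable from $S$ by temporal paths in rounds $t,\dots,t'-1$. Let $\Psi_{t,t'}(S)$ be the set of nodes from which $S$ is reachable in these rounds. Both sets contain $S$ and grow with the interval.

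\medskip\noindent\textbf{Gossip matrices.}
We use unweighted Laplacians. The condition number of a graph is the ratio $\lambda_{\max}/\lambda^+_{\min}$ of the largest and the smallest positive eigenvalue of its Laplacian.

\medskip\noindent\textbf{Reversible changes.}

\begin{assumption}\label{as:rev}
The sequence $(\cG^t)_{t\in\mathbb Z}$ is a stationary Markov chain whose kernel $Q$ and distribution $\pi$ satisfy $\pi(G)Q(G,G')=\pi(G')Q(G',G)$. Consecutive graphs differ in at most $k\ge1$ edges.
\end{assumption}

This assumption implies the \emph{mirror property}: given $\cG^0$, the past $(\cG^{-1},\cG^{-2},\dots)$ and the future $(\cG^1,\cG^2,\dots)$ are independent and identically distributed.

\section{Upper bounds}\label{sec:up}

\begin{assumption}\label{as:diam}
Every graph $\cG^t$ has diameter at most $d$.
\end{assumption}

We run the extragradient method and spread the operator values by flooding. The messages are long, which the procedures covered by the lower bounds of \cite{nguyen} and of Section~\ref{sec:low} are allowed.

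\begin{algorithm}[h]
\caption{Extragradient with flooding}\label{alg}
Let $\gamma=1/(4L)$. Every node knows $M$ and $z^0$. The query points are
\[
z^{2i+1}=\proj_\cZ\big(z^{2i}-\gamma F(z^{2i})\big),\qquad z^{2i+2}=\proj_\cZ\big(z^{2i}-\gamma F(z^{2i+1})\big).
\]
When node $m$ learns $z^i$, it creates the record $(i,m,F_m(z^i))$. In every round it sends all the records it has to its neighbors. When it has all $M$ records with index $i$, it computes $z^{i+1}$.
\end{algorithm}

\begin{theorem}\label{th:up}
Let Assumptions~\ref{as:rev} and~\ref{as:diam} hold. Put $c=2kd$, $l=\lceil\log_2M\rceil$, $\Lambda=10^8c^4l$ and
\[
H=2d\,\Lambda^{\lceil80\log_2c\rceil}=(2kd\log_2 M)^{O(\log(2kd))}.
\]
With probability at least $19/20$, we have $\Phi_{0,H}(u)=\cV$ for every node $u$.
\end{theorem}

\begin{proof}
Fix a breadth-first search tree in each possible graph. Consider a \emph{block} of $2d$ rounds starting at $t$, and delete from the tree of $\cG^t$ every edge that is missing in some round of the block. At most $k(2d-1)$ edges are deleted, so at most $c$ components remain. We call them \emph{cells}. A cell has diameter at most $2d$, so each of its nodes reaches all of it during the block. List the cells with repetitions so that the list has $c$ entries. A \emph{random cell} is a uniform entry. Write $\log^+x=\log_2\max\{x,1\}$.

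\smallskip\emph{Step 1: a time scale.}
Let $\nu(t,t')$ be the largest number of nodes $u$ whose sets $\Phi_{t,t'}(u)$ are pairwise disjoint and different from $\cV$. It does not increase when the interval grows, and it vanishes exactly when every node reaches all of $\cV$. Also $\nu(0,2d)\le c$. Put $\varphi(r)=\E\log^+\nu(0,r)$. Since $\varphi(2d)\le\log_2c$, some $r=2d\Lambda^i$ with $0\le i<\lceil80\log_2c\rceil$ satisfies
\begin{equation}\label{eq:scale}
\varphi(r)-\varphi(\Lambda r)\le1/80 .
\end{equation}
Suppose that the theorem fails. Since $\Lambda r\le H$, we then have $\Prob(\nu(0,\Lambda r)\ge1)>1/20$.

Let $T=\Lambda r/2$. For an integer $w\in[2lr,82clr]$ we define a random set $C_w$ from the past. Draw $\alpha$ uniformly from $\{0,\dots,T-1\}$, and let $S$ be a random cell of the block starting at $t_0=-w-\alpha-2d$. Put $U=\Phi_{-w-\alpha,-w}(S)$ and
\[
C_w=\bigcap_{u\in U}\Phi_{-w,0}(u)\quad\text{if }U\ne\cV,\qquad C_w=\emptyset\quad\text{otherwise}.
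\]

\smallskip\emph{Step 2: $\Prob(C_w\ne\emptyset)\ge1/(40c)$.}
Fix $\alpha$ and let $\nu_0=\nu(t_0,t_0+\Lambda r)$. If $\nu_0\ge1$, take a family of nodes attaining $\nu_0$, pick a uniform member $u_0$, and put $X_t=\Phi_{t_0,t}(u_0)$. Divide $[-w,-w+2lr]\subseteq[t_0,t_0+\Lambda r]$ into $2l$ intervals of length $r$. Say that $u_0$ \emph{splits} in such an interval $[t,t+r]$ if two nodes of $X_t$ have disjoint sets $\Phi_{t,t+r}$.

At most $\nu(t,t+r)-\nu_0$ members of the family split. We have $\min\{1,x-1\}\le\log_2x$ for $x\ge1$. Hence, by \eqref{eq:scale} and stationarity, the probability that $\nu_0\ge1$ and $u_0$ splits in a given interval is at most $1/80$. By Markov's inequality, with probability at least $1/20-1/40$ we have $\nu_0\ge1$ and there are $l$ intervals without a split.

On this event, put a token on every node of $X_{-w}$. In an interval without a split, we can pair up the tokens and move each pair to a common node, where it merges. In the other intervals the tokens wait. After $l$ halvings one token remains. So all nodes of $X_{-w}\neq\cV$ reach a common node by time $0$. With conditional probability at least $1/c$ the cell $S$ contains $u_0$. Then $U\subseteq X_{-w}$, and so $C_w\ne\emptyset$.

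\smallskip\emph{Step 3: $C_w$ rarely meets its mirror image.}
Apply the same construction to the sequence $(\cG^{-t})$, with independent random choices, to get $\alpha',S',U',C'_w$. By the mirror property, $C_w$ and $C'_w$ are independent and identically distributed given $\cG^0$. If they intersect, then $U\ne\cV$ and every node of $U$ reaches every node of $U'$ in rounds $-w,\dots,w$.

Fix $\alpha,\alpha'$ and shift time by $w+\alpha$. Put $\sigma=\alpha+\alpha'+2w+1$, $U_t=\Phi_{0,t}(S)$ and $U'_t=\Psi_{t,\sigma}(S')$. An intersection implies the event
\[
A_\alpha=\{U_\alpha\ne\cV,\quad U_\alpha\subseteq U'_\alpha,\quad U'_{\alpha+2w+1}\subseteq U_{\alpha+2w+1}\}.
\]
For fixed $\sigma$, the law of $(U_t,U'_t)_{0\le t\le\sigma}$ does not depend on $\alpha$. Suppose that $A_\alpha$ and $A_\beta$ both hold and $\beta>t:=\alpha+2w+1$. Then
\[
U_t\subseteq U_\beta\subseteq U'_\beta\subseteq U'_t\subseteq U_t .
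\]
So the nonempty set $U_t\ne\cV$ does not grow in round $t$, although $\cG^t$ is connected. This is impossible, so at most $2w+2$ of the events $A_\alpha$ hold at once. Summing over the fewer than $2T$ values of $\sigma$ gives
\begin{equation}\label{eq:mirror}
\Prob(C_w\cap C'_w\ne\emptyset)\le\frac{2T(2w+2)}{T^2}\le\frac{1312}{10^8c^3}\le\frac1{160^2c^3}.
\end{equation}

\smallskip\emph{Step 4: $C_w$ keeps doubling.}
Say that a nonempty set \emph{doubles} if the cells of the block starting at $0$ that meet it have at least twice its size in total. Take $160c^2$ copies of $C_w$, including $C_w$ itself, that are independent of each other and of the future given $\cG^0$. Call a copy \emph{stuck} if it is nonempty, disjoint from the other copies, and does not double. A stuck copy holds a strict majority of some cell, so at most $c$ copies are stuck. By symmetry, $C_w$ is stuck with probability at most $1/(160c)$. By \eqref{eq:mirror}, it meets another copy with probability at most $1/(160c)$. By Step 2, it therefore doubles with probability at least $1/(80c)$.

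Replacing $\Phi_{-w,0}$ by $\Phi_{-w,2d}$ in the definition of $C_w$ gives a set that has the law of $C_{w+2d}$ and contains every cell meeting $C_w$. Hence
\[
\E\log^+|C_{w+2d}|\ge\E\log^+|C_w|+1/(80c).
\]
Summing over $w=2lr+2di$ for $0\le i\le80cl$ gives an expectation larger than $l\ge\log_2M$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:up}
Under Assumptions~\ref{as:f}--\ref{as:diam}, with probability at least $9/10$, Algorithm~\ref{alg} gives every node an $\eps$-solution within $O(H\frac L\mu\log\frac1\eps)$ rounds and $O(\frac L\mu\log\frac1\eps)$ local computations. For bounded $k$ and $d$, the network factor is $(\log M)^{O(1)}$.
\end{corollary}

\begin{proof}
The standard extragradient inequality (see \cite{tseng}) reads
\[
\|z^{2i+2}-z^*\|^2\le\|z^{2i}-z^*\|^2-(1-\gamma^2L^2)\|z^{2i+1}-z^{2i}\|^2-2\gamma\mu\|z^{2i+1}-z^*\|^2 .
\]
The right side is at most $(1-\gamma\mu)\|z^{2i}-z^*\|^2$. So we may stop at $z^{2I}$, where $I=\lceil\frac{4L}\mu\ln\frac1\eps\rceil$. Call an interval of $H$ rounds good if every node reaches all of $\cV$ in it. If all nodes know $z^i$ before a good interval, they all know $z^{i+1}$ after it. By Theorem~\ref{th:up} and Markov's inequality, at least $2I$ of the first $4I$ intervals are good with probability at least $9/10$.
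\end{proof}

\section{Lower bounds}\label{sec:low}

We now drop the bound on the diameter. We use the class of algorithms from \cite{nguyen}, with no limit on local work.

\begin{definition}
In a \emph{black-box procedure}, node $m$ keeps subspaces $\mathcal M^x_m$ and $\mathcal M^y_m$, initially $\{0\}$. Between rounds it may, any finite number of times, take $(x,y)\in\mathcal M_m^x\times\mathcal M^y_m$ and add $\nabla_xf_m(x,y)$ to $\mathcal M^x_m$ and $\nabla_yf_m(x,y)$ to $\mathcal M^y_m$. In a round it adds the corresponding subspaces of its current neighbors to its own. The output $\hat z$ lies in $\sum_m\mathcal M^x_m\times\sum_m\mathcal M^y_m$.
\end{definition}

\begin{theorem}\label{th:low}
For every sufficiently large $\chi$ there are a number
\begin{equation}\label{eq:D}
D\ge\chi\exp\big(-O\big((\ln\chi)^{2/3}(\ln\ln\chi)^{1/3}\big)\big)
\end{equation}
and an irreducible aperiodic chain satisfying Assumption~\ref{as:rev} with $k=1$, with the following properties. All its graphs have degree at most $5$ and condition number at most $\chi$. For all $L>\mu>0$ and $K\ge1$ there is a problem \eqref{eq:prob} on $\mathbb R^N\times\mathbb R^N$, satisfying Assumption~\ref{as:f} and with $z^*\ne0$, such that with probability at least $1/2$ every black-box procedure with $K$ rounds has
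\[
\|\hat z-z^*\|^2\ge\frac12\exp\Big(-\frac{12\mu}{L-\mu}\Big(\frac KD+1\Big)\Big)\|z^*\|^2 .
\]
\end{theorem}

The network is built from \emph{gates}. A gate has two terminals that are always joined by a short route, but the route is replaced before information can cross it. Each new route is assembled from randomly chosen spares, most of which have not been used recently. Idle spares must stay connected to the graph without passing information to each other, so they hang far apart on a long spine. Both the spares and the spine consist of smaller gates. Idle spares are frozen, and the spine changes only as fast as the spectral gap requires. This keeps the total rate of change below one edge per round.

\begin{proof}
\textbf{Parameters.} Put
\[
h=\lceil4\log_2^2\chi\rceil,\quad\Delta=82h^3,\quad B=128h\Delta^2,\quad J=\lceil(\log_B\chi)^{1/3}\rceil,\quad s=B^{J-1},\quad P=8\Delta^2s .
\]
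Thus $2hP=Bs/8=B^J/8$. Let $n$ be the largest integer with $B^{3n}s^{n+J}\le\chi$, and put
\[
i_0=J+1+\lceil n/(J-1)\rceil,\qquad D=s^{n-i_0}.
\]
With $E=\log_B\chi$ we have $n=E/(J+2)-O(J)$. Hence
\[
\log_BD\ge(J-2)n-O(J^2)=E-O(E^{2/3}).
\]
Since $\ln B=O(\ln\ln\chi)$, this proves \eqref{eq:D}.

\medskip\noindent\textbf{Gates.}
Call a pair of integers $(i,j)$ admissible if $i\ge i_0$, $j\ge1$ and $i+j\le n$. We define a gate of each admissible type $(i,j)$, with a left terminal $a$ and a right terminal $b$. We call $j$ its \emph{level}.

If $j\le i$, the gate is a fixed path with $s^j$ edges from $a$ to $b$. If $j>i$, the gate is \emph{switching}. It consists of two new vertices $a,b$ and the following parts.
\begin{itemize}
\item \emph{Spares.} For each $\varrho\in\{1,2\}$ and $g\in\{1,\dots,h\}$ there is a pool $(\varrho,g)$ of $P$ gates of type $(i,j-1)$.
\item \emph{Spine.} There are $2hPs^J$ gates of type $(n-j,j-J)$ in a row. Permanent edges join $a$ to the left terminal of the first one, and the right terminal of each to the left terminal of the next. The right terminal of every $s^J$-th gate is also joined permanently to the left terminal of one spare, a different spare each time.
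\item \emph{Routes.} Route $\varrho\in\{1,2\}$ is a sequence of $x_\varrho\in\{0,\dots,h+1\}$ temporary edges, called \emph{links}. It \emph{engages} one spare $c_g$ from pool $(\varrho,g)$ for each $g\le\min\{x_\varrho,h\}$. Link $1$ joins $a$ to the left terminal of $c_1$. For $2\le g\le h$, link $g$ joins the right terminal of $c_{g-1}$ to the left terminal of $c_g$. Link $h+1$ joins the right terminal of $c_h$ to $b$. We require $\max\{x_1,x_2\}=h+1$.
\end{itemize}
Both smaller types are admissible. The \emph{position} $x_1-x_2\in\{-h-1,\dots,h+1\}$ determines $(x_1,x_2)$. A \emph{move} of the gate changes the position by $+1$ or $-1$ with equal probability, and does nothing if this would leave the range. A move thus appends a link to a route or removes its last link. When link $g\le h$ is appended, $c_g$ is drawn uniformly from its pool.

The outermost gate is always \emph{running}. Inside a running gate, the spine gates and the engaged spares are running. No other gates are. Between two rounds at most one gate moves, and each running switching gate of level $j$ is the one that moves with probability
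\[
r_j=40h^3s^{1-j}.
\]
The next lemma shows that these probabilities sum to at most $1/2$.

\begin{lemma}\label{lem:size}
In every state, a gate of type $(i,j)$ has at most $(Bs)^j$ vertices and satisfies $\dist(a,b)\le B^js^i$. The move probabilities of the gate and of all running gates inside it sum to at most $B^j(s^{-i}+s^{J+j-n})\le1/2$.
\end{lemma}

\begin{proof}
We use induction on $j$. Paths satisfy the three bounds. A switching gate has $Bs/8$ spares and $(Bs)^J/8$ spine gates, so it has at most $2+(Bs)^j/4$ vertices. A complete route gives $\dist(a,b)\le h+1+hB^{j-1}s^i\le B^js^i$. Since $j-1\ge i$ and at most $2h$ spares are engaged, the sum of the probabilities is at most
\[
40h^3s^{-i}+2hB^{j-1}(s^{-i}+s^{J+j-1-n})+\frac{(Bs)^J}8\,B^{j-J}\cdot2s^{j-n}\le B^j(s^{-i}+s^{J+j-n}).
\]
Finally, $j-n\le-i\le-i_0$ and $s^{i_0-J}\ge sB^n$. So the last expression is at most $2/s\le1/2$.
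\end{proof}

\noindent\textbf{The network.}
Take one gate of type $(i_0,n-i_0)$ and two fixed balanced binary trees $\cV_1,\cV_2$, each with as many vertices as the gate. Join the root of $\cV_1$ to $a$ and the root of $\cV_2$ to $b$. Then $M\le3(Bs)^{n-i_0}\le\chi$, every graph is connected, and at most one edge changes per round. A terminal has at most three edges inside its gate and two outside, so all degrees are at most $5$. The graph determines all the routes, so the graphs form a Markov chain.

\begin{lemma}
This chain is reversible, irreducible and aperiodic.
\end{lemma}

\begin{proof}
Give a state the weight $P^{-e}$, where $e$ counts the engaged spares of all gates, running or not. Whether a gate is running does not depend on its own routes. Appending link $g\le h$ with a specified spare has probability $r_j/(2P)$ and divides the weight by $P$. The reverse move has probability $r_j/2$. Appending and removing link $h+1$ both have probability $r_j/2$ and preserve the weight. So detailed balance holds.

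By induction on the level, a running gate can reach any state. First engage each spare in turn and set its state, then set the spine gates, and then set the routes. The chain is aperiodic because it stays put with probability at least $1/2$.
\end{proof}

\begin{lemma}
Every graph of the chain has condition number at most $\chi$.
\end{lemma}

\begin{proof}
For a function $\xi$ on the vertices of a graph, let $\mathcal E(\xi)$ be the sum of $(\xi_u-\xi_v)^2$ over its edges. By the Cauchy--Schwarz inequality, $(\xi_u-\xi_v)^2\le\dist(u,v)\,\mathcal E(\xi)$ for all $u,v$. Put $\Gamma=B^{2n}s^{n+J}$. We claim that on a gate of type $(i,j)$,
\begin{equation}\label{eq:poinc}
\sum_v(\xi_v-\xi_a)^2\le j^2\,\Gamma\,\mathcal E(\xi).
\end{equation}
For a path we have $2j\le i+j\le n$, and the left side is at most $s^{2j}\mathcal E(\xi)\le\Gamma\mathcal E(\xi)$.

For a switching gate, let $\tilde\xi$ agree with $\xi$ at $a$ and $b$. On each spare and each spine gate, let $\tilde\xi$ be the value of $\xi$ at its left terminal. By induction, $\|\xi-\tilde\xi\|^2\le(j-1)^2\Gamma\mathcal E(\xi)$. Along the spine, each of these terminals is at distance at most
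\[
\frac{(Bs)^J}8\,(B^{j-J}s^{n-j}+1)+1\le B^js^{n+J-j}
\]
from $a$. The same bound holds for $b$, since $i\le n-j$. Hence
\[
\sum_v(\tilde\xi_v-\xi_a)^2\le(Bs)^jB^js^{n+J-j}\mathcal E(\xi)\le\Gamma\mathcal E(\xi).
\]
The triangle inequality gives \eqref{eq:poinc}.

The two trees have at most $2(Bs)^{n-i_0}$ vertices, each within distance $2B^ns^{i_0}$ of $a$. They add at most $4\Gamma\mathcal E(\xi)$ to the sum. Replacing $\xi_a$ by the mean of $\xi$ only decreases the sum, so $1/\lambda^+_{\min}\le(n^2+4)\Gamma$. The degree bound gives $\lambda_{\max}\le10$. Finally, $10(n^2+4)\Gamma\le B^n\Gamma\le\chi$.
\end{proof}

\noindent\textbf{Gates are slow.}
A \emph{crossing} of a gate is a temporal path inside it from one terminal to the other, in either direction.

\begin{lemma}\label{lem:slow}
Let a gate of level $j$ run from any initial state. The probability that it has a crossing within its first $s^j-1$ rounds is at most $\chi^{3j}2^{-h}$.
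\end{lemma}

\begin{proof}
We use induction on $j$. For a path the probability is zero. For a switching gate, consider the window of its first $s^j\le\chi$ rounds. We first show that two properties are likely to hold in this window.

\smallskip
(A) \emph{No spare or spine gate, of level $j'$ say, is crossed within fewer than $s^{j'}$ consecutive rounds during which it is running.}

While such a gate is running, it evolves as it would on its own. Apply the induction hypothesis to each of these at most $\chi$ gates and each starting round. Property (A) fails with probability at most $\chi^{3j-1}2^{-h}$.

\smallskip
(B) \emph{In every $s^{j-1}$ consecutive rounds, each route is empty at least once, and the gate makes at most $80h^3$ moves.}

The position performs a random walk on a path with $2h+2$ edges. From any start, it visits both ends within $2(2h+2)(2h+3)\le10h^2$ moves in expectation. This takes at most $s^{j-1}/(4h)$ rounds in expectation. Apply Markov's inequality to $h$ successive periods of $\lceil s^{j-1}/(2h)\rceil$ rounds. The first requirement fails in a given interval with probability at most $2^{-h}$. The number of moves is binomial with mean $40h^3$, so by the Chernoff bound the second one also fails with probability at most $2^{-h}$. Hence (B) fails with probability at most $2\chi2^{-h}$.

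\smallskip
Now condition on a trajectory of the position that satisfies (B). An \emph{engagement} of pool $(\varrho,g)$ is a maximal interval of the window in which $x_\varrho\ge g$. The trajectory determines the engagements. The spares used in them are independent and uniform, except in the at most one engagement per pool that is present initially. By (B), each engagement lasts fewer than $s^{j-1}$ rounds, and each pool has at most $\Delta s$ engagements. Call a spare \emph{reused} if it serves in at least two engagements.

We group the links into \emph{junctions}. All links number $1$ form the junction $a$, of depth $0$. All links number $h+1$ form the junction $b$, of depth $h$. For each engagement of a pool $(\varrho,g)$ with $g<h$, the links number $g+1$ of route $\varrho$ that are present during it form an inner junction, of depth $g$. Here a link that is removed and appended again counts as a new link. Each engagement \emph{touches} two junctions, one at each terminal of its spare. By (B), an inner junction is touched by at most $2+80h^3\le\Delta$ engagements.

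Suppose that (A) holds and that a simple crossing takes fewer than $s^j$ rounds. It cannot use the spine. Otherwise it would cross $s^J$ spine gates in succession, which takes at least $s^Js^{j-J}$ rounds. So it consists of links and of passages within spares. If a spare is not reused, the crossing enters and leaves it during a single engagement. By (A) it does so at the same terminal, and thus it stays in the same junction.

Consider the bipartite graph that joins each reused spare to the junctions touched by its engagements. We have shown that $a$ and $b$ are connected in it. Take a shortest path $a=I_0,c^1,I_1,c^2,\dots$ to $b$. Each spare changes the depth by at most one. So the path contains at least $h$ distinct spares, and $I_1,\dots,I_{h-1}$ are inner junctions. For each $g\le h$, choose two distinct engagements $A_g,A'_g$ of $c^g$ such that $A_g$ touches $I_{g-1}$ and one of the two touches $I_g$. These $2h$ engagements are distinct.

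We count the possible sequences $(A_g,A'_g,I_g)_{g\le h}$ using only the trajectory. There are at most $2\Delta s$ choices for $A_1$ and at most $\Delta$ for each later $A_g$. There are at most $\Delta s$ choices for $A'_g$ in the same pool, and at most $4$ for $I_g$. For a given sequence, the probability that $A_g$ and $A'_g$ use the same spare for every $g$ is $P^{-h}$. So a sequence with this property exists with probability at most
\[
2\Delta s\,(4\Delta^2s/P)^h\le\chi2^{-h}.
\]
The three probabilities sum to at most $(\chi^{3j-1}+3\chi)2^{-h}\le\chi^{3j}2^{-h}$.
\end{proof}

Call an interval of rounds \emph{quiet} if it contains no temporal path between $\cV_1$ and $\cV_2$ in either direction. A single round is always quiet. Since $n\le\log_2\chi$, Lemma~\ref{lem:slow} shows that a given interval of $D$ rounds fails to be quiet with probability at most $\chi^{3n}2^{-h}\le1/\chi\le1/D$.

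Cut the $K$ rounds into $\lceil K/D\rceil$ intervals of at most $D$ rounds, and cut those that are not quiet into single rounds. This gives $R\le K$ quiet intervals, with $\E R\le2\lceil K/D\rceil$. Therefore
\begin{equation}\label{eq:R}
\Prob\big(R\le4(K/D+1)\big)\ge1/2 .
\end{equation}

\noindent\textbf{The functions.}
Let $\beta=(L-\mu)/3$, and define $q\in(0,1)$ by $1/q-q=\mu/\beta$. Then $\ln(1/q)\le\mu/(2\beta)$. Let $\mathbf A_1$ and $\mathbf A_2$ be the adjacency matrices of the matchings $\{2,3\},\{4,5\},\dots$ and $\{1,2\},\{3,4\},\dots$ on $\{1,\dots,N\}$. Put
\[
f_m(x,y)=\frac\mu2\|x\|^2-\frac\mu2\|y\|^2+
\begin{cases}
3\beta\,x^\top\mathbf A_1y-3(\mu+\beta q)\,e_1^\top x,&m\in\cV_1,\\
3\beta\,x^\top\mathbf A_2y,&m\in\cV_2,\\
0,&\text{otherwise}.
\end{cases}
\]
Assumption~\ref{as:f} holds because $\|\mathbf A_1\|,\|\mathbf A_2\|\le1$.

Let $Z_p$ be the space of pairs $(x,y)$ supported on the first $p$ coordinates. Local computations preserve $Z_p$ on $\cV_1$ for odd $p$, on $\cV_2$ for even $p$, and on the other nodes for all $p$. Suppose that all memories lie in $Z_p$ before a quiet interval, with $p$ even, say. Nodes that are not reached from $\cV_1$ during the interval stay in $Z_p$, and they include all of $\cV_2$. The other nodes stay in $Z_{p+1}$. The case of odd $p$ is symmetric. By induction, $\hat z\in Z_R$.

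Since $|\cV_1|=|\cV_2|=M/3$, the equation $F(z)=0$ for $\zeta=x+\mathrm iy$ reads
\[
\mu\zeta-\mathrm i\beta(\mathbf A_1+\mathbf A_2)\zeta=(\mu+\beta q)e_1 .
\]
The vector with entries $(\mathrm iq)^{p-1}$, $p\le N$, satisfies all these equations except the last, where the residual has modulus $\beta q^N$. By strong monotonicity, this vector is within $\beta q^N/\mu$ of the solution. So for large $N$ we have $\dist(z^*,Z_p)^2\ge\frac12q^{2p}\|z^*\|^2$ for all $p\le K$. Hence
\[
\|\hat z-z^*\|^2\ge\frac12\exp\Big(-\frac{3\mu R}{L-\mu}\Big)\|z^*\|^2,
\]
and \eqref{eq:R} completes the proof.
\end{proof}

\begin{corollary}
Let $L\ge2\mu$ and let $\eps$ be below a small absolute constant. Consider reversible networks with at most one edge change per round and condition number at most $\chi$. In the worst case, a black-box procedure that finds an $\eps$-solution with probability greater than $1/2$ needs
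\[
\chi^{1-o(1)}\,\frac L\mu\log\frac1\eps
\]
communication rounds.
\end{corollary}

The exponent of $\chi$ is optimal, because under Assumption~\ref{as:f} the method of \cite{kovalev22} achieves the network factor $O(\chi)$ on arbitrary time-varying graphs.

\section{Conclusion}

A slowly changing network does not need a direction of time to destroy acceleration. The network factor can be $\chi^{1-o(1)}$ for an ergodic reversible chain of unweighted bounded-degree graphs that changes one edge at a time. In particular, the Markovian bounds of \cite{metelev24,nguyen} cannot be replaced by a factor $O(\chi^{1-\delta})$ with fixed $\delta>0$, even under detailed balance. This also holds when $\chi$ refers to the mean Laplacian, which inherits our two eigenvalue bounds. Detailed balance does remove the slowdown when the diameter is small.

Both results are asymptotic, with large constants, and two gaps remain. First, we do not know whether the factor $\chi^{o(1)}$ can be removed. Second, the graphs of Theorem~\ref{th:low} have diameter $d=O(\sqrt\chi\log M)$ by \cite{chung}, so the worst-case network factor for diameter $d$ lies between $d^{2-o(1)}$ and the quasi-polynomial bound of Theorem~\ref{th:up}. Its true order is open.

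\end{document}
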